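\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\title{Convergence of state-lifting hierarchies by Lagrange interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balada Gaggioli, Henrion and Korda introduced two moment-SOS (sums of squares) hierarchies, chordal and push-forward, for minimizing a polynomial given as a chain of maps, and showed that both converge. We give one short, self-contained proof for the two hierarchies. It takes a high even power of the shifted objective and eliminates the variables one at a time by Lagrange interpolation. It uses no measures, no gluing lemma and no multivariate Positivstellensatz. The only fact about sums of squares taken for granted is that a polynomial nonnegative on the real line is one. The proof also shows that the redundant ball constraints can be dropped, and it gives explicit dual certificates and, for tensor trains on a box, an error bound independent of the ranks.
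\end{abstract}

\section{Introduction}

The \emph{moment-SOS hierarchy} \cite{Lasserre2001} approximates the minimum of a polynomial on a compact semialgebraic set by a sequence of semidefinite programs. Its convergence is a consequence of Putinar's Positivstellensatz \cite{Putinar}. With many variables, these programs can be solved only if some structure splits them into small blocks, and correlative sparsity is the standard example \cite{Waki,Lasserre2006}. Since splitting weakens the relaxations, convergence has to be established again for each new structure.

This work concerns the composition structure of Balada Gaggioli, Henrion and Korda \cite{BHK}, which extends their treatment of low-rank polynomials \cite{LRPOP} and includes tensor trains. The objective is the last term of a recursion
\[
s_1=F_1(x_1),\qquad s_i=F_i(s_{i-1},x_i),\qquad p(x_1,\dots,x_n)=s_n,
\]
and each $x_i$ satisfies a constraint $g_i(x_i)\ge0$. Two hierarchies are built from this recursion in \cite{BHK}. The main theoretical result, stated there as Theorems 4.1 and 5.3, is that both converge to the global minimum.

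The two statements have separate proofs in \cite{BHK}. The chordal one is reduced to the convergence theorem for sparse hierarchies \cite{Lasserre2006}. For the push-forward one, local measures are glued into a measure on trajectories, and the convergence theorem for generalized moment problems \cite{Lasserre2008} is applied. Related arguments are available on the SOS side: one approximates partial minima or value functions by polynomials and applies Putinar's theorem to each block, as in \cite{GNS} for sparse problems and \cite{KHJ} for optimal control. All these routes rest on Putinar's theorem in several variables, whose proofs use operator theory, abstract representation theorems or P\'olya's theorem \cite{Putinar,Schweighofer,Averkov}. They also need explicit bounds on the states, and such bounds are imposed again in the more recent liftings of \cite{Balada}.

\paragraph{Contribution}
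We replace these reductions, together with the theorems they invoke, by one identity. Let $\ell_t$, $t\in T$, be the Lagrange polynomials of a finite set $T\subset\R$. If $\sigma(s,x)$ has degree less than $|T|$ in $x$, then
\begin{equation}\label{eq:key}
2\sum_{t\in T}\sigma(s,t)-\sigma(s,x)=\sum_{t\in T}\bigl(2-\ell_t(x)\bigr)\,\sigma(s,t).
\end{equation}
For suitable nodes, the univariate factors $2-\ell_t$ are positive on the feasible set of $x$. If $\sigma$ is a sum of squares, \eqref{eq:key} therefore bounds it, with a certificate, by a sum of squares in which $x$ no longer occurs. Starting from $(C-p)^m$ and doing this $n$ times, we reach a constant. The total loss is a factor polynomial in $m$, and it disappears on taking $m$th roots.

The ingredients are classical. The nodes are Fekete points \cite{Fekete}. Lemma~\ref{lem:line} is a known univariate Positivstellensatz, which we reprove with a multiplier due to Schweighofer \cite{Schweighofer}; see also \cite{Averkov}, and \cite[Section~4.1]{CK} for the same reduction to positivity on $\R$. Estimating a maximum by a high even moment is a familiar device, used in polynomial optimization by Barvinok \cite{Barvinok}, and summing out the variables along a chain is the sum-product recursion \cite{AM}. What we believe to be new is the use of \eqref{eq:key} to certify that recursion inside the hierarchies.

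\paragraph{Outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:hier} recalls the hierarchies. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:ext}, which the proof does not use, treats dual certificates, an error bound and vector variables.

\paragraph{Notation}
The polynomials of degree at most $2k$ in the variables $z$ form the space $\R[z]_{2k}$. We write $\Q(g)$ for the set of polynomials $\sigma_0+\sigma_1g$ with $\sigma_0,\sigma_1$ SOS in the variables at hand. This set is closed under addition and under multiplication by SOS polynomials. A linear functional $L$ on $\R[z]_{2k}$ is \emph{positive for $g$} if $L(gq^2)\ge0$ whenever $\deg(gq^2)\le2k$. This says that the localizing matrix of $g$, or the moment matrix if $g=1$, is positive semidefinite.

\section{Compositional polynomials}\label{sec:problem}

Let $F_1:\R\to\R^{r_1}$ and $F_i:\R^{r_{i-1}}\times\R\to\R^{r_i}$, $i=2,\dots,n$, be polynomial maps, with $r_n=1$. Let $d\ge1$ bound the degrees of their components $F_{i,l}$. Taking $s_0$ to be an empty list of variables, we define $p$ by
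\[
s_i=F_i(s_{i-1},x_i)\quad(i=1,\dots,n),\qquad p(x)=s_n .
\]
The problem is to compute
\[
p^*=\min_{x\in K}p(x),\qquad K=K_1\times\dots\times K_n,\qquad K_i=\{x_i\in\R: g_i(x_i)\ge0\},
\]
where the $g_i$ are polynomials and the $K_i$ are compact. We assume $K\neq\emptyset$; the empty case is settled in a remark after Theorem~\ref{thm:main}.

As in \cite{BHK}, we fix numbers $M_i,R_i$ such that the ball constraints $x_i^2\le M_i^2$ and $\|s_i\|^2\le R_i^2$ leave the optimal value unchanged. Thus some optimal trajectory $(x^*,s^*)$ satisfies them.

\section{State-lifting hierarchies}\label{sec:hier}

We describe the relaxations of \cite{BHK} through the Riesz functionals of their moment sequences. The order $k\geq1$ is such that $2k$ is at least the degree of every $F_{i,l}$ and $g_i$.

\subsection{Chordal hierarchy}

Put $h_{i,l}=s_{i,l}-F_{i,l}(s_{i-1},x_i)$. The bound $p_k^{\mathrm{chord}}$ is the infimum of $L_n(s_n)$ over linear functionals $L_i$ on $\R[s_{i-1},x_i,s_i]_{2k}$, $i=1,\dots,n$, such that
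\begin{itemize}
\item $L_i(1)=1$, and $L_i$ is positive for $1$, $g_i$, $M_i^2-x_i^2$ and $R_i^2-\|s_i\|^2$;
\item $L_i(qh_{i,l})=0$ whenever $\deg(qh_{i,l})\le2k$;
\item $L_i$ and $L_{i+1}$ agree on $\R[s_i]_{2k}$ for $i<n$.
\end{itemize}

\subsection{Push-forward hierarchy}

The bound $p_k^{\mathrm{push}}$ is the infimum of $L_n(F_n)$ over linear functionals $L_i$ on $\R[s_{i-1},x_i]_{2k}$, $i=1,\dots,n$, such that
\begin{itemize}
\item $L_i(1)=1$, and $L_i$ is positive for $1$, $g_i$, $M_i^2-x_i^2$ and, if $i\ge2$, $R_{i-1}^2-\|s_{i-1}\|^2$;
\item $L_{i+1}(s_i^\alpha)=L_i(F_i^\alpha)$ for $i<n$ and all multi-indices $\alpha$ for which both sides are defined.
\end{itemize}

\subsection{Common properties}

From now on, $p_k$ denotes either bound. We use only the following three properties.
\begin{itemize}
\item[(a)] We have $p_k\le p_{k+1}\le p^*$.
\item[(b)] If $f\in\Q(g_i)\subset\R[s_{i-1},x_i]$, then $L_i(f)\ge0$ at every feasible point, once $k$ exceeds a threshold depending on $f$.
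\item[(c)] At every feasible point the objective equals $L_n(F_n)$, and
\[
L_{i+1}(V)=L_i(V\circ F_i)\qquad\text{for } 1\le i<n \text{ and } V\in\R[s_i] \text{ with } d\deg V\le2k .
\]
\end{itemize}
For (a), a feasible point of order $k+1$ restricts to one of order $k$, and evaluation at $(x^*,s^*)$ is feasible. For (b), take $2k$ at least the degree of every term in one representation of $f$. In the push-forward hierarchy, (c) holds by linearity. In the chordal hierarchy, replace the factors $s_{i,l}$ of each monomial of $V$ by $F_{i,l}$, one at a time. This gives
\begin{equation}\label{eq:ideal}
V-V\circ F_i=\sum_l q_l\,h_{i,l},\qquad \deg(q_lh_{i,l})\le d\deg V,
\end{equation}
so $L_{i+1}(V)=L_i(V)=L_i(V\circ F_i)$. Also $L_n(s_n)=L_n(F_n)$, since $L_n(h_{n,1})=0$.

\section{Convergence}\label{sec:conv}

\subsection{Eliminating one variable}

In this subsection $x$ is a single variable, and $g\in\R[x]$ is such that $\{g\ge0\}$ is nonempty and compact. Recall that a polynomial nonnegative on $\R$ is SOS, since factoring it over $\mathbb C$ writes it as $|u+\mathrm{i}v|^2=u^2+v^2$.

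\begin{lemma}\label{lem:line}
If $f\in\R[x]$ is strictly positive on $\{g\ge0\}$, then $f\in\Q(g)$.
\end{lemma}

\begin{proof}
The assumption on $g$ forces $g(x)\to-\infty$ as $|x|\to\infty$, so after scaling we have $g\le1$ on $\R$. Put
\[
f_N=f-g\,(1-g)^{2N}.
\]
At each point this sequence is nondecreasing in $N$. Its limit is $f>0$ where $g\ge0$, and $+\infty$ where $g<0$. The closed sets $\{f_N\le0\}$ therefore decrease and have empty intersection. They are compact for $2N\ge\deg f$, because then $f_N(x)\to+\infty$ as $|x|\to\infty$. Hence one of them is empty, and the corresponding $f_N$ is SOS.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $E\subset\R$ be an infinite compact set containing $\{g\ge0\}$, and let $D\ge1$ be an integer. There is a set $T\subset E$ of $D+1$ points such that
\[
2\sum_{t\in T}\sigma(s,t)-\sigma(s,x)\in\Q(g)
\]
for every list of further variables $s$ and every SOS polynomial $\sigma(s,x)$ of degree at most $D$ in $x$.
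\end{lemma}

\begin{proof}
Choose $T=\{t_0,\dots,t_D\}$ to maximize $\prod_{a<b}|t_a-t_b|$ over $E^{D+1}$. The maximum is positive, so the nodes are distinct. Let $\ell_t(x)=\prod_{t'\in T\setminus\{t\}}(x-t')/(t-t')$. Moving the node $t$ to a point $x\in E$ multiplies the maximized product by $|\ell_t(x)|$, so $|\ell_t|\le1$ on $E$. By Lemma~\ref{lem:line}, $2-\ell_t\in\Q(g)$.

The interpolation formula $\sigma(s,x)=\sum_t\ell_t(x)\sigma(s,t)$ gives \eqref{eq:key}. Each $\sigma(s,t)$ is SOS, so the right-hand side of \eqref{eq:key} lies in $\Q(g)$.
\end{proof}

\subsection{Convergence of both hierarchies}

\begin{theorem}[{\cite[Theorems 4.1 and 5.3]{BHK}}]\label{thm:main}
As $k\to\infty$, both $p_k^{\mathrm{chord}}\nearrow p^*$ and $p_k^{\mathrm{push}}\nearrow p^*$.
\end{theorem}

\begin{proof}
By (a), it suffices to show that $\lim_kp_k\ge p^*$. Since $K_i$ may be finite, we fix $\delta>0$ and enlarge it to $E_i=K_i+[-\delta,\delta]$. Let $c$ and $C$ be the minimum and maximum of $p$ on $E_1\times\dots\times E_n$. Fix a power of two $m\ge2$, put $D=md^n$, and let $T_i\subset E_i$ be the $D+1$ nodes given by Lemma~\ref{lem:elim} for $g_i$.

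Define polynomials $U_i\in\R[s_i]$ backwards along the chain by
\begin{equation}\label{eq:U}
U_n(s_n)=(C-s_n)^m,\qquad U_{i-1}(s_{i-1})=2\sum_{t\in T_i}U_i\bigl(F_i(s_{i-1},t)\bigr).
\end{equation}
The last of them is the constant
\begin{equation}\label{eq:U0}
U_0=2^n\sum_{t\in T_1\times\dots\times T_n}\bigl(C-p(t)\bigr)^m\le(2D+2)^n(C-c)^m .
\end{equation}
By induction, $U_i$ is SOS of degree at most $md^{n-i}$. Hence $U_i\circ F_i$ is SOS of degree at most $D$, and Lemma~\ref{lem:elim} gives
\begin{equation}\label{eq:step}
U_{i-1}-U_i\circ F_i\in\Q(g_i),\qquad i=1,\dots,n .
\end{equation}

Let $k\ge D$ be large enough for (b) to apply to these $n$ polynomials, and let $(L_i)$ be any feasible point of order $k$. Using (b) and (c) alternately, we get
\[
L_n\bigl((C-F_n)^m\bigr)=L_n(U_n\circ F_n)\le L_n(U_{n-1})=L_{n-1}(U_{n-1}\circ F_{n-1})\le\dots\le L_1(U_0)=U_0 .
\]
For $\deg q\le k$ we have $L_n(q)^2\le L_n(q^2)$, because $L_n\bigl((q-L_n(q))^2\bigr)\ge0$. Applying this $\log_2m$ times yields
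\[
\bigl(C-L_n(F_n)\bigr)^m\le L_n\bigl((C-F_n)^m\bigr)\le U_0 .
\]
Since $L_n(F_n)$ is the objective, taking $m$th roots and using \eqref{eq:U0} gives
\begin{equation}\label{eq:bound}
p_k\ge C-(2D+2)^{n/m}(C-c)
\end{equation}
for all large $k$, and thus for $\lim_kp_k$. As $m\to\infty$, the factor $(2md^n+2)^{n/m}$ tends to $1$, so $\lim_kp_k\ge c$. Finally, $c\to p^*$ as $\delta\to0$, by uniform continuity of $p$ on compact sets.
\end{proof}

\begin{remark}
The lower bound made no use of the ball constraints. Theorem~\ref{thm:main} therefore remains true if any or all of them are removed from either hierarchy.
\end{remark}

\begin{remark}
If some $K_i$ is empty, then $-g_i-\varepsilon$ is nonnegative on $\R$, hence SOS, for some $\varepsilon>0$. This forces $0\le L_i(g_i)\le-\varepsilon$, so both relaxations are infeasible and $p_k=p^*=+\infty$.
\end{remark}

\section{Consequences and extensions}\label{sec:ext}

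\subsection{Dual certificates}

A number $\lambda$ is feasible, at some order, for the SOS dual of the push-forward hierarchy in \cite{BHK} if there are potentials $V_i\in\R[s_i]$ with
\[
V_0=\lambda,\qquad V_n=s_n,\qquad V_i\circ F_i-V_{i-1}\in\Q(g_i)\quad(i=1,\dots,n).
\]
The recursion \eqref{eq:U} provides such potentials in closed form. For any $a>U_0^{1/m}$, take $V_n=s_n$ and
\[
V_i=C-a+\frac{a^m-U_i}{ma^{m-1}},\qquad i=0,\dots,n-1 ,
\]
so that $\lambda=V_0\ge C-a$. For $i<n$, the polynomial $ma^{m-1}(V_i\circ F_i-V_{i-1})$ is the one in \eqref{eq:step}. For $i=n$ there is an additional term $\theta(C-F_n)$, where $\theta(z)=z^m-a^m-ma^{m-1}(z-a)$ is nonnegative on $\R$ by convexity, hence SOS.

In view of \eqref{eq:ideal}, the identity
\[
s_n-\lambda=\sum_{i=1}^n(V_i\circ F_i-V_{i-1})+\sum_{i=1}^n(V_i-V_i\circ F_i)
\]
is then a certificate for the chordal dual. By \eqref{eq:U0} and weak duality, the values of both duals also converge to $p^*$.

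\subsection{An error bound for tensor trains}

For a tensor train $p(x)=P_1(x_1)\cdots P_n(x_n)$, the maps are $F_1=P_1(x_1)$ and $F_i=s_{i-1}P_i(x_i)$, where the $P_i$ are polynomial matrices. On a box, the degrees in the proof are easy to track.

\begin{proposition}\label{prop:rate}
Let $g_i=1-x_i^2$, and let the entries of the $P_i$ have degree at most $e\ge1$. For both hierarchies, all ranks $r_i$ and all $k\ge e+1$,
\[
0\le p^*-p_k\le\Bigl((4k)^{n(e+1)/k}-1\Bigr)\Bigl(\max_Kp-p^*\Bigr).
\]
\end{proposition}

\begin{proof}
Follow the proof of Theorem~\ref{thm:main} with $d=e+1$ and $E_i=[-1,1]$, so that $c=p^*$ and $C=\max_Kp$. The maps are linear in the state, so $\deg U_i\le m$, and $U_i\circ F_i$ has degree at most $me$ in $x_i$. We may thus take $D=me$.

The Markov--Luk\'acs theorem \cite[Theorem~1.21.1]{Szego} implies that, for even $D$, a polynomial of degree at most $D$ that is nonnegative on $[-1,1]$ equals $\sigma_0+\sigma_1(1-x^2)$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $D$. Applied to $2-\ell_t$ in \eqref{eq:key}, it gives certificates for \eqref{eq:step} of degree at most $m(e+1)$. The same degree suffices for (c) and for the repeated squaring. Hence \eqref{eq:bound} holds as soon as $m(e+1)\le2k$. The largest such power of two satisfies $m\ge2$, $m>k/(e+1)$ and $2D+2\le4k$.
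\end{proof}

For fixed $n$ and $e$, the error is $O(\log k/k)$. Much faster rates in $k$ have recently been obtained for the dense hierarchy \cite{Optimal,ZhaoGan}. The interest of Proposition~\ref{prop:rate} is that the ranks do not appear, whereas the rates of \cite{KMR} for general sparse problems depend on the clique sizes.

\subsection{Vector variables}

The theorems of \cite{BHK} are formulated for scalar $x_i$, but that paper also allows vectors, and its quantum control application has several constraints per stage. The same proof covers this setting once a weight is inserted in \eqref{eq:U}. The only additional tool is the Weierstrass approximation theorem.

\begin{proposition}
Let $x_i\in\R^{\nu_i}$. Let $K_i\ne\emptyset$ be defined by finitely many polynomial inequalities $g_{ij}(x_i)\ge0$, one of which is $M_i^2-\|x_i\|^2\ge0$, and require $L_i$ to be positive for each $g_{ij}$. Then $p_k\nearrow p^*$ for both hierarchies.
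\end{proposition}

\begin{proof}
Properties (a)--(c) hold with $\Q_i=\sum_j\Q(g_{ij})\subset\R[s_{i-1},x_i]$ in place of $\Q(g_i)$. Fix $M>\max_i|M_i|$, so that $M^2-\xi^2\in\Q_i$ for every coordinate $\xi$ of $x_i$. Put $\nu=\sum_i\nu_i$, $B=[-M,M]^\nu$ and $C=\max_Bp$, and fix $A>C-p^*\geq 0$.

\textbf{Weights.} For $\delta>0$, let $\gamma_{ij}=\max(0,-g_{ij})$ and $\phi_{ij}=\gamma_{ij}(\delta+\gamma_{ij}^3)^{-1/2}$. Then $1+g_{ij}\phi_{ij}^2=\delta/(\delta+\gamma_{ij}^3)$. As $\delta\downarrow0$, the continuous nonnegative function $(C-p)\prod_{i,j}(1+g_{ij}\phi_{ij}^2)$ on $B$ stays equal to $C-p$ on $K$ and decreases to $0$ elsewhere. By compactness, it is less than $A$ throughout $B$ for some $\delta$. Approximating the $\phi_{ij}$ uniformly by polynomials $u_{ij}(x_i)$, we obtain
\[
w_i=\prod_j(1+g_{ij}u_{ij}^2)\qquad\text{with}\qquad|(C-p)\,w_1\cdots w_n|\le A\ \text{ on }B .
\]
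The squares $v$ with $v-1\in\Q_i$ are closed under multiplication, since $vv'-1=v(v'-1)+(v-1)$. They include each $(1+g_{ij}u_{ij}^2)^2$, as expanding shows. Hence $w_i^m-1\in\Q_i$ for even $m$.

\textbf{Elimination.} Let $m\ge2$ be a power of two and $D=m(d^n+\max_i\deg w_i)$. Take $T$ from Lemma~\ref{lem:elim} with $g=M^2-x^2$ and $E=[-M,M]$, and set
\[
U_n=(C-s_n)^m,\qquad U_{i-1}=2^{\nu_i}\sum_{t\in T^{\nu_i}}w_i(t)^m\,U_i\bigl(F_i(s_{i-1},t)\bigr).
\]
Apply Lemma~\ref{lem:elim} to the coordinates of $x_i$ in turn, starting from $w_i^m\,(U_i\circ F_i)$. Every intermediate sum is SOS of degree at most $D$, so $U_{i-1}-w_i^m\,(U_i\circ F_i)\in\Q_i$. Adding $(w_i^m-1)(U_i\circ F_i)\in\Q_i$ gives \eqref{eq:step} for $\Q_i$. Moreover, $U_0\le(2D+2)^\nu A^m$. As in Theorem~\ref{thm:main}, it follows that $\lim_kp_k\ge C-(2D+2)^{\nu/m}A$. Let $m\to\infty$, and then $A\downarrow C-p^*$.
\end{proof}

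\section{Conclusion and perspectives}

The chordal and push-forward hierarchies converge for the same reason: each can follow, stage by stage, the summation of $(C-p)^m$ over an interpolation grid. The states enter this computation only as parameters, so neither their dimensions nor bounds on them play a role. We have not tried to optimize the dependence on $k$ in Proposition~\ref{prop:rate}. It would be interesting to know whether the optimal rates of the dense hierarchy persist after state lifting.

\end{document}
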